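# Cache-Oblivious Query-Aware Hashing for Approximate Nearest Neighbor Search with Sublinear I/O Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

QALSH is a well-known external-memory scheme for $c$-Approximate Nearest Neighbor ($c$-ANN) search in Euclidean space. Its index has $O(n\log n)$ words, which fill $N\approx n\log n/B$ pages of size $B$. It guarantees ratio $c^2$ with probability $\frac12-\delta$, and its worst-case query bound is a scan of all $N$ pages.

In this paper, we propose a static index of the same asymptotic size, named QAT. For fixed $c>1$ and $\eta>0$, and any query chosen independently of the index, QAT guarantees ratio $c$ with any desired constant probability. After projecting the query, it performs $O(N^{\rho+\eta})$ I/Os, where $\rho=(2c^2-1)/c^4$. The bound holds on every dataset, and simultaneously for all page sizes that hold one $O(\log n)$-word record.

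For $n^{1/5}\le B\le n^{1-\Omega(1)}$ and small $\eta$, this is polynomially below every published bound that we know for near-linear space. We also prove that the exponent $\rho$ is optimal among linear-space schemes that store objects uncoded and select pages from a directory of $o(n/\log n)$ entries.

## 1. INTRODUCTION

Nearest neighbor search over high-dimensional vectors is a basic operation in databases and information retrieval. Exact search is expensive, so one usually accepts an object whose distance to the query is at most $c$ times the smallest possible. When the index resides on disk, the main cost is the number of pages read.

The QALSH scheme of Huang, Feng, Zhang, Fang and Ng [11] sorts the data along $O(\log n)$ random lines and scans each sorted list outward from the query. Its main theorem gives a $c^2$-approximate answer with probability at least $\frac12-\delta$, and its time bound is $O((n+d)\log n)$. The nearly linear cost is inherent in this access pattern, as we show in Section 6.3.

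In internal memory, sublinear time is possible with near-linear space. Throughout, let

$$\alpha=1-\frac1{c^2},\qquad \rho=\rho(c)=1-\alpha^2=\frac{2c^2-1}{c^4}.$$

Andoni, Laarhoven, Razenshteyn and Waingarten (ALRW) [2] obtain query time $n^{\rho+o(1)}$ with space $n^{1+o(1)}$. McCauley [16] lowers the exponent to $4\rho/(4+\alpha^2)$. Neither bound decreases with the page size, and neither guarantees an index as small as that of QALSH.

Motivated by this gap, we propose the *Query-Aware Tree* (QAT). It keeps $O(\log n)$ Gaussian projections per object, as QALSH does, but arranges them in a single partition tree. At each node the query ranks the buckets by its own projections. It normally visits a short list of buckets, and it has a limited allowance for leaving that list.

The main difficulty is that some nodes have a geometry on which the short list is unreliable. We show that the relevant path contains only a constant number of such nodes in expectation, regardless of the size, dimension and spread of the data. The search is therefore efficient at every depth of the tree, and hence for every page size.

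**Table 1: Guarantees at constant success probability.** The last four rows omit terms depending on $d$. The two internal-memory schemes are charged one I/O per operation.

| Scheme | Index size | Ratio | Query I/Os |
|---|---|---|---|
| LSB-Forest [21] | $O((dn/B)^{3/2})$ pages | constant | $\tilde O(\sqrt{dn/B})$ |
| QALSH [11] | $O(n\log n)$ words | $c^2$ | $O(N)$ |
| ALRW [2] | $n^{1+o(1)}$ words | $c$ | $n^{\rho+o(1)}$ |
| McCauley [16] | $n^{1+o(1)}$ words | $c$ | $n^{4\rho/(4+\alpha^2)+o(1)}$ |
| **QAT** | $O(n\log n)$ words | $c$ | $O(N^{\rho+\eta})$ |

For example, QALSH run with $c=2$ guarantees ratio 4. QAT guarantees ratio 4 with $O(N^{0.13})$ I/Os and ratio 2 with $O(N^{0.44})$ I/Os, using the same index.

In summary, QAT improves the ratio, the success probability and the query cost of QALSH within the same asymptotic space (Theorem 2). Its I/O exponent is optimal for uncoded, directory-based schemes of linear size (Theorem 3).

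The results have three limitations:

- The value $\rho$ is due to ALRW, and we do not improve the internal-memory exponent. Our gain is that the base is the number of pages. We beat McCauley's bound when $\log_n B$ exceeds $\alpha^2/(4+\alpha^2)$, a threshold below $1/5$. For smaller pages his exponent is better.
- QAT is static, whereas QALSH supports updates.
- Our constants are large, and we make no experimental claims.

Section 2 gives preliminaries. Section 3 studies the partition at one node, and Section 4 presents QAT. Section 5 analyzes it, and Section 6 proves the lower bound. Related work is discussed in Section 7, and Section 8 concludes.

## 2. PRELIMINARIES

### 2.1 Problem Setting

Let $D$ be a set of $n\ge2$ distinct objects in $\mathbb R^d$. An object $x\in D$ is a $c$-ANN of a query $q$ if $\|x-q\|\le c\min_{p\in D}\|p-q\|$. As in [11], probabilities refer to a fixed query and the randomness of the index.

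A word holds one real number or one id. Arithmetic, comparison, $\lfloor\log_2(\cdot)\rfloor$ and sampling take unit time. A page holds $B$ words. We use the ideal-cache model [7], with a cache of a sufficiently large constant number of pages. A scheme is *cache-oblivious* if neither its layout nor its query algorithm depends on $B$.

### 2.2 Known Tools

We write $\operatorname{rad}(X)$ for the radius of the smallest ball containing $X$.

FACT 1 (Gaussian Johnson–Lindenstrauss lemma; see [12]). *For $0<\xi<1$ there is $m=O(\xi^{-2}\log n)$ such that an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries preserves the lengths of any $n$ fixed vectors within factors $1\pm\xi$, with probability at least $1-1/n$.*

FACT 2 (Bădoiu and Clarkson [5]). *Let $X$ be finite and $w_1\in X$. Let $z_i$ be the mean of $w_1,\dots,w_i$, and let $w_{i+1}$ be a point of $X$ farthest from $z_i$. Then $z_k$ is within $\operatorname{rad}(X)/\sqrt k$ of the center of the smallest ball containing $X$.*

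FACT 3 (Hypercontractivity; see [17]). *Let $x$ be uniform in $\{\pm1\}^d$, and obtain $q$ by flipping each coordinate independently with probability $(1-\gamma)/2$, where $0\le\gamma\le1$. If $Q\subseteq\{\pm1\}^d$ has density $\mu$, then for $\beta\ge1$ and $\beta'=1+\gamma^2(\beta-1)$,*

$$E_x\big[\Pr[q\in Q\mid x]^{\beta}\big]\le\mu^{\beta/\beta'}.$$

We also use Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches $y$ with probability at most $1/y$.

### 2.3 Parameter Settings

Fix $1<c_0\le2$ and $0<\eta\le1$. The ratio $c\ge c_0$ is chosen at query time. Set

$$\varepsilon=\min\Big\{\frac{\eta}{50},\frac{1-c_0^{-2}}2\Big\},\qquad k=\Big\lceil\frac{16}{\varepsilon^4}\Big\rceil,\qquad J=\Big\lceil\log_2\frac{c_0}{c_0-1}\Big\rceil .$$

Let $s$ be an integer that is sufficiently large in terms of $c_0$ and $\eta$, and let $g=\lfloor s^{1-7\varepsilon}\rfloor$. In particular, $g\ge\max\{3,s^{1-8\varepsilon}\}$. Hidden constants in Sections 3–5 depend only on $c_0$ and $\eta$.

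## 3. QUERY-AWARE NODE PARTITION

In this section we partition a finite set $X\subset\mathbb R^m$ with $|X|\ge2$. We then show that either the query can locate the bucket of a nearby point, or that bucket has a fair chance of being geometrically smaller than $X$.

### 3.1 Buckets

Let $a_0,a_1,\dots,a_s$ be independent standard Gaussian vectors in $\mathbb R^m$. For $u\neq0$, let $I(u)$ be the index $i\in\{1,\dots,s\}$ maximizing $a_i\cdot u$. We ignore ties of probability zero. The partition has four steps.

1. **Center.** Compute the points $w_1,\dots,w_k$ of Fact 2, called *witnesses*. Let $z$ be their mean and $R=\max_{x\in X}\|x-z\|$. Then
$$R\le(1+\varepsilon^2/4)\operatorname{rad}(X).\tag{1}$$

2. **Shell.** Choose a uniformly random *pivot* $o\in X$. The shell of a point $x$ is $j(x)=\lfloor\log_2\|x-o\|\rfloor$, with $j(o)=-\infty$.

3. **Label.** Call $x\in X$ *inner* if $\|x-z\|^2\le(1-\varepsilon^2)R^2$. Define
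$$\ell(x)=\begin{cases}0&\text{if $x$ is inner,}\\ -I(x-z)&\text{if $x$ is not inner and }(x-z)\cdot(o-z)\ge\varepsilon R^2,\\ +I(x-z)&\text{otherwise.}\end{cases}$$
The points of $X$ with a given pair $(j,\ell)$ form a *cell*.

4. **Run.** Let $L=\lceil|X|/g\rceil$. Sort each cell by $a_0\cdot x$. The values at ranks $L,2L,\dots$ are the *cuts* of that cell. For $y\in\mathbb R^m$, let $u_{j,\ell}(y)$ be the number of cuts of cell $(j,\ell)$ that are smaller than $a_0\cdot y$.

A point $x$ in cell $(j,\ell)$ has *code* $(j,\ell,u_{j,\ell}(x))$. Points with equal codes form a *bucket*. Every bucket has at most $L$ points, and there are at most $|X|/L\le s$ cuts in total.

### 3.2 Short and Long Lists

Given a query $q$, let $\tau=\min\{s,\lceil s^{\rho+6\varepsilon}\rceil\}$. We define two lists of codes, both empty if $q=o$.

- The **long list** contains all $(j,\ell,u)$ such that $|j-j(q)|\le J$, $|\ell|\le s$, and $u$ is between 0 and the number of cuts of cell $(j,\ell)$.
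- The **short list** contains the codes of the long list that satisfy two more conditions. First, either $\ell=0$ or $|\ell|$ is one of the $\tau$ indices $i\ge1$ with the largest $a_i\cdot(q-z)$, with ties broken by index. Second, $|u-u_{j,\ell}(q)|\le1$.

For large $s$, their lengths are respectively at most

$$(2J+1)(2s+1)+s\le s^2\qquad\text{and}\qquad 3(2J+1)(2\tau+1)\le\tfrac12s^{\rho+7\varepsilon}.\tag{2}$$

### 3.3 Colliding Probabilities

We start with two standard Gaussian estimates, proved in Appendix A.

LEMMA 1. *Let $u,v\ne0$, and let $s$ be sufficiently large in terms of $\varepsilon$.*

*(a) If $\cos(u,v)\le2\varepsilon$, then $\Pr[I(u)=I(v)]\le3s^{-1+6\varepsilon}$.*

*(b) If $\cos(u,v)\ge\alpha-\varepsilon$, then $I(u)$ is one of the $\tau$ indices with the largest $a_i\cdot v$, except with probability $3s^{-\varepsilon^2/2}$.*

For the rest of this section, fix $p\in X$ and $q$ with $r=\|p-q\|>0$. The witnesses either answer the query or certify that $p$ and $q$ make a small angle at $z$.

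LEMMA 2. *If $p$ is not inner and no witness is within $cr$ of $q$, then $q\neq z$ and $\cos(p-z,q-z)\ge\alpha-\varepsilon$.*

PROOF. Let $A=\|p-z\|$ and $S=\|q-z\|$. Since $z$ is the mean of the witnesses,

$$c^2r^2<\frac1k\sum_i\|w_i-q\|^2=\frac1k\sum_i\|w_i-z\|^2+S^2\le R^2+S^2\le\frac{A^2+S^2}{1-\varepsilon^2}.$$

Using $1/(1-\varepsilon^2)\le1+\varepsilon$, we obtain

$$2(p-z)\cdot(q-z)=A^2+S^2-r^2\ge(\alpha-\varepsilon)(A^2+S^2).$$

The right side is positive, so $q\ne z$. The lemma follows from $A^2+S^2\ge2AS$. □

We say that the partition *settles* the query if a witness or the pivot is within $cr$ of $q$. A *miss* occurs if the query is not settled and the code of $p$ is not on the short list.

*Definition 1.* The set $X$ is *critical* for $(p,q)$ if both of the following hold:

- $\mathcal C_1$: More than $|X|/s^2$ points of $X$ are within $s^2r$ of $p$.
- $\mathcal C_2$: Either $p$ is inner, or more than $|X|/s^2$ points $x\in X$ satisfy $(x-z)\cdot(p-z)\ge\varepsilon R^2$.

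Being critical does not depend on the pivot or on the Gaussian vectors.

LEMMA 3. *(a) If the query is not settled, then the code of $p$ is on the long list, and $\operatorname{rad}(X)>(c_0-1)r/2$.*

*(b) If $X$ is not critical, a miss has probability at most $e^{-1/\varepsilon}$.*

PROOF. (a) We have $\|q-o\|>c_0r$. The ratio $\|p-o\|/\|q-o\|$ therefore lies in $[1-1/c_0,\,2]$, which gives $|j(p)-j(q)|\le J$. Also, $2\operatorname{rad}(X)\ge\|p-o\|>(c_0-1)r$.

(b) We may assume that no witness is within $cr$ of $q$. By (a), a miss requires the label or the run of $p$ to violate its short-list condition. If $p$ is inner, its label is always accepted. Otherwise, Lemmas 2 and 1(b) show that its label is rejected with probability at most $3s^{-\varepsilon^2/2}$. For the run, we consider two cases.

*Case 1: $\mathcal C_1$ fails.* If the run is rejected, two cuts of the cell of $p$ lie in the closed interval between $a_0\cdot p$ and $a_0\cdot q$. Thus more than $L\ge|X|/s$ points project into this interval.

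A point $x$ with $\|x-p\|>s^2r$ projects into the interval with probability

$$\frac{\angle(p-x,\,q-x)}{\pi}\le\frac{\arcsin(s^{-2})}{\pi}\le\frac1{2s^2}.$$

There are at most $|X|/s^2$ other points. The expected number in the interval is therefore at most $2|X|/s^2$. By Markov's inequality, the run is rejected with probability at most $2/s$.

*Case 2: $\mathcal C_2$ fails.* Then $p$ is not inner, so its cell contains no inner point. Apart from at most $|X|/s^2$ exceptions, every non-inner $x$ satisfies

$$\cos(x-z,p-z)\le\frac{\varepsilon}{1-\varepsilon^2}\le2\varepsilon.$$

By Lemma 1(a), the expected size of the cell of $p$ is at most $4|X|s^{-1+6\varepsilon}$. Since $L\ge|X|s^{-1+7\varepsilon}$, the cell has more than $L$ points with probability at most $4s^{-\varepsilon}$. Otherwise it has at most one cut, and the run is accepted.

In both cases, a miss has probability at most $3s^{-\varepsilon^2/2}+4s^{-\varepsilon}$. This is at most $e^{-1/\varepsilon}$ for large $s$. □

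### 3.4 Shrinking a Critical Set

Let $X'$ be the bucket of $p$. We say that the partition *shrinks* $X$ if one of the following holds:

- $\operatorname{rad}(X)>2s^2r$ and $\operatorname{rad}(X')\le2s^2r$;
- $\operatorname{rad}(X)\le2s^2r$ and $\operatorname{rad}(X')\le(1-\varepsilon^2/4)\operatorname{rad}(X)$.

LEMMA 4. *A critical set is shrunk with probability at least $s^{-2}$.*

PROOF. Suppose $\operatorname{rad}(X)>2s^2r$. By $\mathcal C_1$, the pivot is within $s^2r$ of $p$ with probability at least $s^{-2}$. In that event, the shell of $p$ lies within $2\|p-o\|\le2s^2r$ of $o$.

Now suppose $\operatorname{rad}(X)\le2s^2r$. If $p$ is inner, then $X'$ lies within $\sqrt{1-\varepsilon^2}\,R$ of $z$. Otherwise, by $\mathcal C_2$, the label of $p$ is negative with probability at least $s^{-2}$. In that event, every $x\in X'$ satisfies

$$\|x-z-\varepsilon(o-z)\|^2\le R^2-2\varepsilon^2R^2+\varepsilon^2R^2=(1-\varepsilon^2)R^2 .$$

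Either way, (1) gives

$$\operatorname{rad}(X')\le(1-\varepsilon^2/2)(1+\varepsilon^2/4)\operatorname{rad}(X)\le(1-\varepsilon^2/4)\operatorname{rad}(X).\qquad\square$$

## 4. THE QAT SCHEME

### 4.1 Building the Index

Given a set $P$ of $n$ points in $\mathbb R^m$, we apply the partition recursively. The children of a node are its nonempty buckets, and a set of one point is a leaf. Each depth has its own independent Gaussian vectors, and each node draws a fresh pivot. A node at depth $h$ has at most $\lceil n/g^h\rceil$ points.

A *record* consists of a point and its id, and takes $m+1$ words. A leaf stores one record. An internal node stores two things:

- a *header* of $O(m)$ words, containing the records of the witnesses and the pivot, $z$, $R$, the cuts with their cells, and a copy of the Gaussian vectors;
- a *child table* with the code and address of each child, sorted lexicographically by code.

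The nodes are written consecutively in preorder. Every internal node has at least two children. Hence a subtree with $y$ points occupies $O(ym)$ consecutive words.

### 4.2 QAT for c-ANN Search

Given an error probability $0<\delta<1$, set

$$M=2+\frac4{\varepsilon^2}\ln\frac{4s^2}{c_0-1},\qquad f=3s^2\Big(M+\ln\frac2\delta\Big).$$

The search follows long-list edges. Among its first $h$ edges, a path may use at most $\varepsilon h+f$ that are not on a short list.

**Algorithm 1** QAT search

```
Input: query q, ratio c, error probability δ
1: Visit(root, 0, 0)
2: return the examined record closest to q

Visit(v, h, e):
3: if v is a leaf, examine its record and return
4: examine the witnesses and the pivot of v
5: for each child w of v whose code is on the long list do
6:    e' = e if that code is on the short list, and e + 1 otherwise
7:    if e' ≤ ε(h+1) + f then Visit(w, h+1, e')
```

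The children in Line 5 are consecutive in the child table, so one binary search finds them.

## 5. THEORETICAL ANALYSIS

We first bound the approximation ratio, then the cost, and finally remove the dependence on the dimension.

### 5.1 Bound on Approximation Ratio

LEMMA 5. *Algorithm 1 returns a $c$-ANN of $q$ in $P$ with probability at least $1-\delta$.*

PROOF. Let $p$ be a nearest neighbor of $q$ and $r=\|p-q\|$. If $r=0$, then at each internal node containing $p$, either $p$ is the pivot or its code is on the short list. So $p$ is found. Assume now that $r>0$.

Let $P=X_0\supset X_1\supset\cdots$ be the nodes containing $p$. Let $H$ be the first depth at which the node is a leaf or settles the query. It suffices to visit $X_H$. By Lemma 3(a), this happens provided that, for every $h\le H$, at most $\varepsilon h+f$ misses occur at depths less than $h$.

Reveal the random choices one depth at a time. The choices at depths less than $h$ determine $X_h$ and whether it is critical. The choices at depth $h$ are fresh. Lemmas 3(b) and 4 therefore apply conditionally on the past.

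*Non-critical nodes.* Let $Y_h$ count the misses at non-critical nodes of the path with depth less than $h$. By Lemma 3(b), the conditional expectation of $e^{(Y_{h+1}-Y_h)/\varepsilon}$ is at most $2<e$. Thus $\exp(Y_h/\varepsilon-h)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$,

$$Y_h\le\varepsilon h+\varepsilon\ln(2/\delta)\quad\text{for all }h.\tag{3}$$

*Critical nodes.* Let $K_h$ count the critical internal nodes of the path with depth less than $h$, and let $S_h$ count those that are shrunk. We have

$$1-(1-1/e)s^{-2}\le e^{-1/(2s^2)},$$

so Lemma 4 shows that $\exp(K_h/(2s^2)-S_h)$ is a supermartingale. With probability at least $1-\delta/2$,

$$K_h\le2s^2\big(S_h+\ln(2/\delta)\big)\quad\text{for all }h.\tag{4}$$

It remains to bound $S_H$. The radius never increases along the path, so at most one shrinking of the first kind occurs. Suppose the $t$-th shrinking of the second kind occurs at a depth $h<H$. By Lemma 3(a),

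$$\frac{(c_0-1)r}{2}<\operatorname{rad}(X_h)\le2s^2r\,(1-\varepsilon^2/4)^{t-1}.$$

Hence $t\le M-1$, and $S_H\le M$.

If (3) and (4) both hold, then for every $h\le H$ the number of misses at depths less than $h$ is at most $Y_h+K_h\le\varepsilon h+f$. □

### 5.2 I/O, Time and Space Complexity

LEMMA 6. *For every $h$, Algorithm 1 visits at most $s^{2f}g^{(\rho+\eta/2)h}$ nodes at depth $h$.*

PROOF. Describe a visited node by the set of steps at which its path leaves the short list, together with one list entry for each step. There are at most $2^h$ such sets, each of size at most $\varepsilon h+f$. By (2), the number of descriptions is at most

$$2^h\big(\tfrac12s^{\rho+7\varepsilon}\big)^h\,s^{2(\varepsilon h+f)}=s^{2f}s^{(\rho+9\varepsilon)h}.$$

Finally, $g\ge s^{1-8\varepsilon}$, and $\varepsilon\le\eta/50$ gives $(\rho+9\varepsilon)/(1-8\varepsilon)\le\rho+\eta/2$. □

THEOREM 1. *Fix $c_0>1$ and $\eta>0$. There is a constant $C$ such that, for every set of $n$ points in $\mathbb R^m$, QAT takes $O(nm)$ words and is built in $O(n(m+\log n)\log n)$ time. For every fixed query $q$, every $c\ge c_0$ and every $\delta\in(0,1)$, Algorithm 1:*

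1. *returns a $c$-ANN with probability at least $1-\delta$;*
2. *always takes $O(\delta^{-C}m\,n^{\rho+\eta})$ time;*
3. *always performs $O(\delta^{-C}N^{\rho+\eta})$ I/Os, simultaneously for all $B\ge m+1$, where $b=\lfloor B/(m+1)\rfloor$ and $N=\lceil n/b\rceil$.*

PROOF. We may assume $c_0\le2$ and $\eta\le1$. The space bound was shown in Section 4.1. Partitioning $X$ takes $O(|X|(m+\log n))$ time, and the depth is $O(\log n)$. Item 1 is Lemma 5. Note that $s^{2f}=O(\delta^{-C})$ with $C=6s^2\ln s$.

For Item 3, let $h_0=\lceil\log_gN\rceil$. A header occupies $O(1)$ pages and a child table occupies $O(N)$ pages. A visit at depth less than $h_0$ therefore costs $O(\log 2N)$ I/Os. This includes the binary search and the returns from its at most $s^2$ recursive calls.

A node at depth $h_0$ has at most $b$ points, so its subtree occupies $O(bm)=O(B)$ consecutive words. That subtree, the query and the part of the stack used inside it fit in $O(1)$ pages. The entire recursive call thus costs $O(1)$ I/Os. By Lemma 6, the total is

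$$O\Big(s^{2f}\log(2N)\sum_{h\le h_0}g^{(\rho+\eta/2)h}\Big)=O(\delta^{-C}N^{\rho+\eta}).$$

For Item 2, each visit takes $O(m+\log n)$ time. Sum the bound of Lemma 6 over $h\le\lceil\log_gn\rceil$. □

### 5.3 Working in Any Dimension

We now obtain our main result by building QAT on Gaussian projections of the data.

THEOREM 2. *Fix $c_0>1$ and $\eta>0$. There are a constant $C$ and a number $m=O(\log n)$ with the following property. Every set $D$ of $n$ objects in $\mathbb R^d$ has a static, cache-oblivious index of $O((n+d)\log n)$ words. For every fixed query $q$, every $c\ge c_0$ and every $\delta\in(0,1)$, the index returns the id of a $c$-ANN with probability at least $1-\delta-1/n$. The query takes $O(d\log n+\delta^{-C}n^{\rho(c)+\eta})$ time. For every $B\ge m+1$ it performs*

$$O\Big(\frac{d\log n}{B}+\delta^{-C}N^{\rho(c)+\eta}\Big)$$

*I/Os, with $N$ as in Theorem 1.*

PROOF. Let $c'=c(1-\xi)/(1+\xi)$. As a function of $y=c^{-2}\in[0,1]$, the exponent $\rho=2y-y^2$ has derivative at most 2. So there is $\xi>0$, depending only on $c_0$ and $\eta$, such that

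$$c'\ge\sqrt{c_0}\quad\text{and}\quad\rho(c')\le\rho(c)+\eta/3\qquad\text{for all }c\ge c_0.$$

Project $D$ by the matrix of Fact 1. The projected points are almost surely distinct. Build QAT on them with parameters $\sqrt{c_0}$ and $\eta/3$. To answer $q$, project it and run Algorithm 1 with ratio $c'$.

With probability at least $1-1/n$, all $n$ distances to $q$ are preserved within factors $1\pm\xi$. In that event, a $c'$-ANN in the projected space is a $c$-ANN in $D$.

The matrix has $md$ words and is stored by columns, so projecting $q$ takes one scan. The remaining bounds follow from Theorem 1. □

The query never reads the original objects. Taking $\delta=N^{-\eta/C}$ also makes $\delta$ polynomially small in $N$, at the price of replacing $\eta$ by $2\eta$.

## 6. LOWER BOUND

### 6.1 Directory Schemes

We consider indexes that keep objects on data pages and decide which pages to read from a small amount of routing information. Let $1\le b\le n$ and $N=\lceil n/b\rceil$.

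*Definition 2.* A *directory scheme* with redundancy $\kappa\ge1$, directory size $\lambda$ and cost $T$ uses a random string $\omega$ that is independent of the data.

- From $D$ and $\omega$, it builds at most $\kappa N$ pages. Each page holds an arbitrary set of at most $b$ objects of $D$.
- It also builds a directory, consisting of $\lambda$ objects of $D$ with their ids and $\lceil\lambda\log_2n\rceil$ further bits.
- A query selects at most $T$ pages as a function of $q$, $\omega$ and the directory. It returns an object that appears in the directory or on a selected page.

Computation and access to the directory are free, and the layout may depend arbitrarily on the data. The model does not cover coded pages. Nor does it cover searches that choose pages from the contents of earlier data pages, such as graph search or the scheme of [16].

PROPOSITION 1. *For constant $\delta$, the index of Theorem 2 yields a directory scheme with the same success guarantee, $\kappa=1$, $\lambda=O(N)$ and $T=O(N^{\rho+\eta})$.*

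PROOF. Put the projection matrix and the Gaussian vectors in $\omega$. Write the objects in leaf order, $b$ per page.

Call a node *large* if it has more than $b$ points. A child has at most half the points of its parent, so the nodes with sizes in $(2^ib,2^{i+1}b]$ are disjoint. Hence there are at most $2N$ large nodes.

For each large node, store its witnesses, its pivot, a point at distance $R$ from $z$, the points defining its cuts, and a pointer to its parent. These determine its header. Also store the first object of every page. The query can then compute the codes of all stored objects at the large nodes containing them, and run Algorithm 1 on the large nodes.

Consider a long-list code at a visited large node that does not name a large child. Its bucket consists of at most $b$ consecutive objects. Take the last page whose first object precedes the bucket in code order, or the first page if there is none. The bucket lies on that page and the next, and we select both. Lemma 6 bounds the number of pages selected. □

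### 6.2 Bound on I/O Cost

THEOREM 3. *Fix $c>1$ and $\eta,\sigma\in(0,1)$, and let $\lambda=o(n/\log n)$. For all large $n$ there is $d=O(\log n)$ such that the following holds for every $b\le n$. If a directory scheme returns a $c$-ANN with probability at least $\sigma$ for every dataset of size $n$ and every query in $\mathbb R^d$, then*

$$T\ge\Big(\frac{\sigma}{8\kappa}\Big)^{2/\eta}N^{\rho-\eta}.$$

PROOF. Choose $\gamma\in(\alpha,1)$ with $\gamma^2\le\alpha^2+\eta/2$. Set

$$\beta=\frac2\eta,\qquad\beta'=1+\gamma^2(\beta-1),\qquad\theta=\frac{\sigma}{8\kappa},\qquad\mu=\frac{8T}{\sigma N}.$$

*The instance.* Draw $x_1,\dots,x_n$ independently and uniformly from $\{\pm1\}^d$. Choose a uniform index $i^*$, and obtain $q$ from $x_{i^*}$ as in Fact 3. The expected squared distance from $q$ is $2d(1-\gamma)$ to $x_{i^*}$, and $2d$ to every other object.

Since $c^2(1-\gamma)<1$, Hoeffding's inequality gives a dimension $d=O(\log n)$ for which, with probability $1-o(1)$, the objects are distinct and $x_{i^*}$ is the only $c$-ANN. Fix $\omega$ so that the scheme succeeds on this distribution with probability at least $\sigma-o(1)$.

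*One directory.* A *description* is a choice of the $\lambda$ ids and the further bits. There are $e^{o(n)}$ descriptions. Fix one, and condition on the coordinates of the objects that it names. This determines the set $Q_j\subseteq\{\pm1\}^d$ of queries selecting page $j$. A directory that never arises is taken to select no pages.

Let $\mu_j$ be the density of $Q_j$, so that $\sum_j\mu_j\le T$. Call page $j$ *heavy* if $\mu_j>\mu$, and *light* otherwise. Define

$$\phi_j(x)=\Pr[q\in Q_j\mid x_{i^*}=x],\qquad G(x)=\min\Big\{1,\ \theta^{1-\beta}\sum_{j\text{ light}}\phi_j(x)^\beta\Big\},$$

where the probability is over the coordinate flips only. By Fact 3, for uniform $x$,

$$E[G(x)]\le\theta^{1-\beta}\sum_{j\text{ light}}\mu_j^{\beta/\beta'}\le\theta^{1-\beta}\,T\mu^{\beta/\beta'-1}=:W.$$

Suppose that $W\le\sigma/4$. The unnamed objects are independent and uniform. By Hoeffding's inequality, the sum of $G$ over them is at most $3\sigma n/8$, except with probability $e^{-\sigma^2n/32}$. By a union bound, with probability $1-o(1)$ this holds for all descriptions, including the one that the scheme builds.

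*The success probability.* At most $T/\mu=\sigma N/8$ pages are heavy. Since $Nb\le2n$, they hold at most $\sigma n/4$ objects. The directory holds $o(n)$ objects.

Consider any other object $x_i$, and suppose it is stored on $n_i$ pages. Since $\phi\le\theta+\theta^{1-\beta}\phi^\beta$ for all $\phi\ge0$, the probability of selecting one of these pages, given $i^*=i$, is at most $\theta n_i+G(x_i)$. Also, $\theta\sum_in_i\le2\theta\kappa n=\sigma n/4$. The success probability is thus at most

$$\frac\sigma4+\frac\sigma4+\frac{3\sigma}8+o(1)=\frac{7\sigma}8+o(1),$$

which is a contradiction.

Therefore $W>\sigma/4$. Substituting $T=\sigma N\mu/8$ gives $\mu^{\beta/\beta'}>\theta^{\beta-1}/N$. Since $\beta'/\beta\le\min\{1,\alpha^2+\eta\}$, we get $\mu\ge\theta^{\beta-1}N^{-\alpha^2-\eta}$. Hence

$$T=\frac{\sigma N\mu}{8}\ge\theta^\beta N^{\rho-\eta}.\qquad\square$$

When $b/\log n\to\infty$, the directory of Proposition 1 has size $o(n/\log n)$. In this range, as $N\to\infty$, the optimal I/O exponent of directory schemes with $\lambda=o(n/\log n)$ and $\kappa=N^{o(1)}$ is exactly $\rho$.

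### 6.3 Consequence for Sorted Lists

COROLLARY 1. *Suppose a scheme keeps $O(\log n)$ lists of the objects, sorted by data-independent keys that are almost surely distinct. Suppose it always returns an object lying within $b$ positions of the query's key in some list. A constant approximation ratio with constant success probability, on all inputs, requires $b\ge n/(\log n)^{O(1)}$.*

PROOF. Increasing $b$ if necessary, assume $\sqrt n\le b\le n$. Cut each list into pages of $b$ objects, and put the first object of each page in the directory. Three pages per list cover all possible answers. This is a directory scheme with $\kappa,T=O(\log n)$ and $\lambda=O(\sqrt n\log n)$. Theorem 3 with $\eta=\rho/2$ gives $N=(\log n)^{O(1)}$. □

Thus no choice of bucket width, collision threshold or terminating condition makes the list scans of QALSH polynomially sublinear in the worst case.

## 7. RELATED WORK

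LSH was introduced by Indyk and Motwani [12]. For external memory, LSB-Forest [21] has sublinear I/O cost but a polynomially superlinear index. C2LSH [8] and QALSH [11] reduce the index by counting collisions. SRS [20] and VHP [15] already guarantee ratio $c$, while the recent PDET-LSH [22] retains ratio $c^2$ and probability $\frac12-\frac1e$. To our knowledge, none of these small indexes has a proved worst-case query bound that is polynomially sublinear. Goswami, Jacob and Pagh [9] study the I/O cost of reporting $k$ neighbors in a model where locating the right pages is free.

Sublinear search in near-linear space was developed by Panigrahy [18] and Kapralov [13], among others. The work closest to ours is ALRW [2], which builds on Andoni and Razenshteyn [3]. We take from these two papers the exponent $\rho$, the distinction between spread-out sets and dense caps, and the observation that a cap fits in a smaller ball.

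Stopping their tree at page-sized buckets is a natural way to guess the bound $N^\rho$. Their guarantees, however, concern one radius and one ratio, and carry factors $n^{o(1)}$ in both space and time. Theorem 1 has linear space and handles all radii and all $c\ge c_0$ with one tree. Its I/O overhead depends on $n$ only through $N$, for all page sizes at once. McCauley [16] improves ALRW in a different way, by function inversion.

Several components of QAT also have earlier sources:

- Hashing by the largest projection and probing in the query's order is used in [1].
- Pivots in a hashing tree appear in [4], and decompositions into rings in [12].
- The estimate for a point projecting between $p$ and $q$ follows Kleinberg [14] and Dasgupta and Sinha [6].
- Bounding the number of departures from a preferred list is limited discrepancy search [10].

Our lower bound uses the random instance and the hypercontractivity argument of [19, 2]. We add the page capacity and a directory that may depend on the data.

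## 8. CONCLUSIONS

In this paper, we presented QAT, a static, cache-oblivious index for $c$-ANN search with the same asymptotic size as QALSH. It replaces ratio $c^2$ by $c$, and success probability $\frac12-\delta$ by $1-\delta-1/n$. For constant $\delta$, it replaces a scan of $N$ pages by $O(N^{(2c^2-1)/c^4+\eta})$ I/Os after the query is projected. The exponent is optimal for uncoded linear-space schemes with a directory of $o(n/\log n)$ entries. We make no optimality claim outside that class.

## APPENDIX

## A. PROOF OF LEMMA 1

PROOF. Normalize $u$ and $v$ to unit length, and let $t=\sqrt{2(1-\varepsilon)\ln s}$. A standard normal variable $Z$ satisfies $\Pr[Z\ge y]\le e^{-y^2/2}$ for $y\ge0$. It also satisfies $\Pr[Z\ge t]=\Omega(s^{-1+\varepsilon}/t)$, which is at least $(\ln s)/s$ for large $s$. Therefore

$$\Pr\Big[\max_{1\le i\le s}a_i\cdot u<t\Big]\le\frac1s,\tag{5}$$

and the same holds for $v$.

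(a) Suppose both maxima are at least $t$ and are attained at the same index $i$. Then $a_i\cdot(u+v)\ge2t$. Since $\|u+v\|^2\le2(1+2\varepsilon)$, for a given $i$ this has probability at most

$$e^{-t^2/(1+2\varepsilon)}=s^{-2(1-\varepsilon)/(1+2\varepsilon)}\le s^{-2+6\varepsilon}.$$

Summing over $i$ and using (5) gives $s^{-1+6\varepsilon}+2/s\le3s^{-1+6\varepsilon}$.

(b) Write $v=(u\cdot v)u+v^\perp$. The variables $a_i\cdot v^\perp$ are independent of the variables $a_i\cdot u$, and hence of $I(u)$. So $a_{I(u)}\cdot v^\perp$ is a centered Gaussian of variance at most 1. It is below $-\varepsilon t$ with probability at most $s^{-\varepsilon^2(1-\varepsilon)}$. Outside this event and the event in (5),

$$a_{I(u)}\cdot v\ge(\alpha-2\varepsilon)t .$$

Our choice of $\varepsilon$ ensures $\alpha\ge2\varepsilon$. The expected number of indices with $a_i\cdot v\ge(\alpha-2\varepsilon)t$ is therefore at most

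$$s^{1-(1-\varepsilon)(\alpha-2\varepsilon)^2}\le s^{\rho+5\varepsilon}.$$

By Markov's inequality, this number exceeds $\tau$ with probability at most $s^{-\varepsilon}$. The three failure probabilities sum to at most $3s^{-\varepsilon^2/2}$. □
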